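# The Complexity of Escaping Saddle Points in Large-Scale Non-convex Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing algorithms for large-scale non-convex distributionally robust optimization (DRO) find first-order stationary points, which may be saddle points. This paper determines the time needed to find an $\epsilon$-approximate local minimum, a task that takes polynomial time in empirical risk minimization. We consider the Cressie-Read divergences of order $k\in(1,2]$. For constrained DRO, the complexity is $\exp(\Theta(\epsilon^{-2}))$ for every order and radius. For penalized DRO, there is a phase transition at $k=3/2$. The problem is polynomial for $k\le 3/2$, while for $k>3/2$ and any penalty below an explicit threshold its complexity is $\exp(\Theta(\epsilon^{3/k-2}))$. All upper bounds are attained by one stochastic algorithm, whose running time is polynomial in the dimension and independent of the dataset size. The lower bounds hold for all randomized algorithms under the Gap Exponential Time Hypothesis.

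## 1 Introduction

Empirical risk minimization (ERM) fits a model to the training distribution $P_0$, and the model may perform poorly once the distribution shifts. DRO guards against such shifts by letting an adversary reweight the data. Given a loss $\ell$ and a divergence $D$, constrained DRO minimizes

$$R(x)=\sup_{Q:\,D(Q\|P_0)\le\rho}\mathbb E_{S\sim Q}[\ell(x;S)],\tag{1}$$

and penalized DRO minimizes

$$R(x)=\sup_{Q}\ \mathbb E_{S\sim Q}[\ell(x;S)]-\lambda D(Q\|P_0).\tag{2}$$

For non-convex losses, both problems admit polynomial-time algorithms whose cost is independent of the dataset size $N$. Jin et al. (2021) showed this for (2). Zhang et al. (2024) showed it for (1) with the Cressie-Read divergence of order $k$, by bounding the dual multiplier away from zero. These results suggest that robustness costs only a polynomial factor, in either formulation.

However, these guarantees are first-order. The reason to prefer (1) is that its solution is minimax optimal, and a stationary point need not be minimax optimal even among nearby models. In ERM, saddle points can be escaped in polynomial time (Nesterov and Polyak 2006; Jin et al. 2017). In this paper, we determine what this step costs in DRO. Table 1 gives the answer for $G$-Lipschitz losses with values in $[0,B]$, where

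$$\kappa=\frac{\log(1+k(k-1)\rho)}{k-1}.$$

| Formulation | Regime | Time to find an $\epsilon$-local minimum |
|---|---|---|
| Constrained | every $k\in(1,2]$ | $\exp(\Theta(\kappa G^2\epsilon^{-2}))$ |
| Penalized | $k>3/2$ and $\lambda<(k-1)B$ | $\exp(\Theta(\epsilon^{3/k-2}))$ |
| Penalized | $k\le 3/2$ or $\lambda>(k-1)B$ | polynomial |

*Table 1: Polynomial factors are omitted, and the lower bounds assume Gap-ETH. In the first row the constants are universal for $\kappa\ge1$. For $\kappa<1$, the lower bound has $\kappa^2$ in place of $\kappa$.*

For example, the $\chi^2$-divergence ($k=2$) costs $\exp(\Theta(\epsilon^{-2}))$ as a constraint and $\exp(\Theta(\epsilon^{-1/2}))$ as a small penalty. For $k\le3/2$, the penalized problem is polynomial and the constrained problem is exponential.

### Challenges and Contributions

- The DRO objective need not have a Lipschitz Hessian, so an eigenvector computation cannot decide whether nearby descent is possible. Searching the whole neighborhood is exponential in the dimension. We design a random walk that either finds descent or moves closer to an unknown better point. The length of the walk does not depend on the dimension.
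- For penalized DRO, the sharp exponent depends on the Hölder regularity of the conjugate divergence. We show that when a second-order model is inaccurate at the unknown point, a sampled gradient is correlated with the direction to that point. This gives the exponent $3/k-2$.
- A matching lower bound must use smooth, bounded losses without constraints on $x$, and with $\rho$ or $\lambda$ fixed. We construct one family of instances in which the adversary enforces a polyhedral cone on the model. The number of facets it can enforce matches the upper bound in both formulations.

### Related Work

**Non-convex DRO.** Duchi and Namkoong (2021) studied the Cressie-Read formulation, and Levy et al. (2020) developed large-scale methods for convex losses. For non-convex losses, Jin et al. (2021) treated penalties, Qi et al. (2022) treated the KL constraint, and Zhang et al. (2024) obtained complexity $\mathcal O(\epsilon^{-3k_*-5})$ for (1), where $k_*=k/(k-1)$. Minimax methods have also been applied (Khan and Xu 2026). These non-convex guarantees concern first-order stationarity.

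**Saddle Points of Non-smooth Functions.** Davis, Díaz, and Drusvyatskiy (2022) escape saddle points when the Moreau envelope has a Lipschitz Hessian near its almost-stationary points. The constants in that assumption depend on the instance. Cartis, Gould, and Toint (2020) define approximate minimizers of composite functions by the decrease available on a ball, and our criterion is of this type. They bound the number of derivative evaluations, but do not count the cost of minimizing the model. Guan and So (2026) give impossibility results for deterministic algorithms under a different second-order criterion.

**Hardness of Local Optimality.** Murty and Kabadi (1987) proved hardness of testing local optimality using quadratic forms on cones, and our lower bound builds on this idea. Related NP-hardness results under linear constraints are due to Nouiehed, Lee, and Razaviyayn (2018) and Ahmadi and Zhang (2022). These results do not determine the dependence on accuracy. Karnin et al. (2011) paired random search with a nearly matching exponential lower bound for the furthest hyperplane problem.

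**Rounding and Recentering.** Randomized rounding of quadratic relaxations is classical (Nemirovski, Roos, and Terlaky 1999). Making the covariance small before rounding underlies global correlation rounding (Barak, Raghavendra, and Steurer 2011) and stochastic localization (Eldan 2020). The alternative between a good primal solution and a dual solution that improves the center appears in robust mean estimation (Cheng, Diakonikolas, and Ge 2019). Our algorithm draws on all three ideas.

## 2 Preliminaries and Problem Model

### Notations

Let $P_0$ be the uniform distribution on $N$ samples, and let $x\in\mathbb R^d$. We use $\|\cdot\|$ for Euclidean and operator norms, and write $t_+=\max\{t,0\}$. An algorithm may draw samples from $P_0$ and query the value, gradient and Hessian of their losses. Running time includes all computation. All tolerances are inverse polynomial, and we do not track rounding errors.

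The parameters $B,G,L,M,k$ and $\rho>0$ or $\lambda>0$ are fixed, and $\epsilon$ is sufficiently small in terms of them. Constants $c,C$ may depend on these parameters unless called universal. They never depend on $d$, $N$ or $\epsilon$.

### Assumptions

For every sample $s$, we assume the following.

- The loss satisfies $0\le\ell(\cdot;s)\le B$, and is $G$-Lipschitz and $L$-smooth.
- The Hessian $\nabla^2\ell(\cdot;s)$ is $M$-Lipschitz.

The first assumption is that of Zhang et al. (2024). The second is standard for escaping saddle points. Central differences give $\|\nabla\ell\|\le B/(2t)+\min\{Lt/2,Mt^2/6\}$ for all $t>0$. Decreasing $G$ if necessary, we therefore assume

$$G^2\le BL,\qquad G^3\le B^2M.\tag{3}$$

### DRO Objectives and Their Dual Forms

For $k\in(1,2]$ and $\varrho=dQ/dP_0$, the Cressie-Read divergence is

$$D(Q\|P_0)=\frac{\mathbb E_{P_0}[\varrho^k]-1}{k(k-1)}.$$

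The constraint in (1) thus reads $\mathbb E_Q[\varrho^{k-1}]\le e^{(k-1)\kappa}$. By Jensen's inequality, it implies $\mathrm{KL}(Q\|P_0)\le\kappa$.

Write $R(x)=\mathcal R(\ell(x;\cdot))$. In both formulations, $\mathcal R$ is convex and monotone, and commutes with adding constants. Hence it is $1$-Lipschitz in the supremum norm, and $0\le R\le B$. Define

$$\omega=(1+k(k-1)\rho)^{1/k},\qquad \Lambda=\frac{\lambda}{k-1},\qquad h(t)=\frac{\Lambda^{1-k_*}}{k_*}t_+^{k_*}.$$

We use the known dual forms (Duchi and Namkoong 2021; Zhang et al. 2024):

$$\text{constrained:}\quad\mathcal R(Z)=\min_\eta\ \omega\big(\mathbb E_{P_0}(Z-\eta)_+^{k_*}\big)^{1/k_*}+\eta,\tag{4}$$

$$\text{penalized:}\quad\mathcal R(Z)=\min_\eta\ \mathbb E_{P_0}h(Z-\eta)+\eta+\Lambda/k.\tag{5}$$

For $0\le Z\le B$, comparison with $\eta=B$ shows that (4) has a minimizer in $[-B/(\omega-1),B]$. The first-order condition places the minimizer of (5) in $[\min Z-\Lambda,\max Z-\Lambda]$.

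### Approximate Local Minima

Throughout the paper, let

$$r=\sqrt{\epsilon/M},\qquad \tau=\epsilon r=Mr^3,\qquad\delta=\tau/200.$$

A point $x$ is an **$\epsilon$-local minimum** if

$$R(y)\ge R(x)-\tau\quad\text{for all }\|y-x\|\le r.$$

This is the usual second-order scale, stated without derivatives. If $R$ has an $M$-Lipschitz Hessian, as in ERM, the condition follows from $\|\nabla R(x)\|\le\epsilon/2$ and $\nabla^2R(x)\succeq-\frac12\sqrt{M\epsilon}\,I$. Given $x_0$, our goal is an $\epsilon$-local minimum that is no worse than $x_0$.

## 3 Analysis of the Local Problem

In this section, we fix a point $x$ and a mini-batch. Hats indicate that $P_0$ is replaced by the mini-batch distribution. Let $g_s$ and $H_s$ be the gradient and Hessian of $\ell(\cdot;s)$ at $x$, and define

$$\tilde\ell(v;s)=\ell(x;s)+g_s^\top v+\tfrac12v^\top H_sv,\qquad\psi(v)=\hat{\mathcal R}(\tilde\ell(v;\cdot)).$$

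Taylor's theorem gives

$$|\psi(v)-\hat R(x+v)|\le M\|v\|^3/6.\tag{6}$$

We also fix a step $v^*$ with $\|v^*\|\le r$, unknown to the algorithm, whose value $\psi(v^*)$ we want to match.

### Moment Relaxation

We replace a step by a random vector $v$ with $m=\mathbb Ev$ and $X=\mathbb Evv^\top$. These moments range over the convex set

$$\mathcal K=\{(m,X):X\succeq mm^\top,\ \operatorname{tr}X\le r^2\}.$$

For a center $u$ with $\|u\|\le r$, let $W_u(m,X)=\mathbb E(v-u)(v-u)^\top$, which is affine in $(m,X)$.

For constrained DRO, the relaxed objective is

$$\Phi_u(m,X)=\hat{\mathcal R}\big(\mathbb E_v\tilde\ell(v;\cdot)\big).$$

For penalized DRO, we fix a guess $\eta$, put $t_s=\tilde\ell(u;s)-\eta$, and let $\Phi_u(m,X)=\mathbb E_vT_u(v)$, where

$$T_u(v)=\hat{\mathbb E}\Big[h(t_S)+h'(t_S)\big(\tilde\ell(v;S)-\tilde\ell(u;S)\big)+\tfrac12h''(t_S)\big(g_S^\top(v-u)\big)^2\Big]+\eta+\frac\Lambda k.$$

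Here $h''(0)=0$ by convention. We call $\eta$ *good* if it is within $r^4$ of the minimizer of (5) for $\psi(v^*)$. A uniform draw from $[-\Lambda-1,B+1]$ is good with probability at least $cr^4$. All lemmas about the penalized case assume that $\eta$ is good.

In both cases, $\Phi_u$ is convex on $\mathcal K$.

### Rounding and Model Accuracy

Define the resolution

$$\sigma=\frac{\delta}{8G\sqrt\kappa}\quad\text{(constrained)},\qquad\sigma=c_1r^{3/q}\quad\text{(penalized)}.\tag{7}$$

Here $c_1\in(0,1]$ is a sufficiently small constant. We set $q=k_*$ if $k>3/2$ and $\Lambda\le B$, and $q=3$ otherwise, so that $2\le q\le3$.

The first lemma shows that a relaxed solution can be rounded if it is small in every direction. Its total length can still be $r$.

**Lemma 1.** *Let $(m,X)\in\mathcal K$ satisfy $W_u(m,X)\preceq3\sigma^2I$, and let $v\sim\mathcal N(m,X-mm^\top)$. Then $\mathbb E\psi(v)\le\Phi_u(m,X)+\delta$.*

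The second lemma shows that an inaccurate model reveals a direction towards $v^*$.

**Lemma 2.** *Either $\Phi_u(v^*,v^*v^{*\top})\le\psi(v^*)+\delta$, or there is an integer $j\ge1$ such that*

$$\hat P\big(|g_S^\top(v^*-u)|\ge jG\sigma\big)\ge2^{-j}.\tag{8}$$

## 4 Mini-Batch Algorithm

Set the target level $\bar R=\hat R(x)-5\tau/6+2\delta$. At a center $u$, we solve

$$\min_{(m,X)\in\mathcal K}\ \max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \big(\Phi_u(m,X)-\bar R\big)_++\frac{\delta}{\sigma^2}\langle Y,W_u(m,X)\rangle.\tag{9}$$

This problem is convex-concave, with polynomially bounded diameters and Lipschitz constants. Its subgradients and projections are computable in polynomial time. Averaged subgradient descent-ascent therefore reaches duality gap $\delta$ in time polynomial in $d$, $1/\epsilon$ and the batch size (Nemirovski et al. 2009).

The primal solution proposes a step, and the dual solution moves the center. Let $\bar r=r\sqrt{8B/\tau}$, and let $\zeta$ be the allowed failure probability.

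**Algorithm 1: Relax-and-Recenter DRO**

**Input:** Initial point $x_0$, batch size $n_s$, and

$$T=\lceil5B/\tau\rceil+1,\qquad K=\lfloor16r^2/\sigma^2\rfloor+1,\qquad J=\lceil Cr^{-7}22^K\log(2T/\zeta)\rceil.$$

1. Let $x=x_0$.
2. If $T$ batches have been drawn, go to line 4. Otherwise draw $n_s$ fresh samples and query them at $x$.
3. Run $J$ independent walks. Each walk starts at $u=0$, draws $\eta$ uniformly from $[-\Lambda-1,B+1]$ in the penalized case, and performs $K$ rounds:
   - (a) Compute $(m,X,Y)$ with duality gap at most $\delta$ in (9).
   - (b) Draw $v\sim\mathcal N(m,X-mm^\top)$. If $\|v\|\le\bar r$ and $\psi(v)+M\|v\|^3/6\le\hat R(x)-\tau/4$, *accept*: set $x\leftarrow x+v$ and go to line 2.
   - (c) With probability $1/2$, let $w=\sigma\xi/16$ with $\xi\sim\mathcal N(0,Y)$. Otherwise let $w=\pm j\sigma g_S/G$, with a uniform sign, $S\sim\hat P$, and $j\ge1$ drawn with probability $2^{-j}$.
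   - (d) Replace $u$ by the projection of $u+w$ onto the ball of radius $r$.
4. **Output** $x$.

**Theorem 1.** *With probability at least $1-\zeta$, Algorithm 1 returns an $\epsilon$-local minimum $x$ with $R(x)\le R(x_0)$. It makes $\mathcal O\big(d\,\epsilon^{-3k_*-3/2}\log\frac1{\epsilon\zeta}\big)$ oracle calls and runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\zeta))\cdot e^{C\mathcal E}$, independently of $N$, where:*

1. *for constrained DRO, $\mathcal E=\kappa G^2/\epsilon^2$ and $C$ is universal;*
2. *for penalized DRO with $k>3/2$ and $\lambda\le(k-1)B$, $\mathcal E=\epsilon^{3/k-2}$;*
3. *for penalized DRO with $k\le3/2$ or $\lambda>(k-1)B$, $\mathcal E=1$.*

The proof uses two further lemmas. The first describes one round of the walk.

**Lemma 3.** *Suppose $\psi(v^*)\le\bar R$. At every center $u$, at least one of the following holds:*

1. *line 3(b) accepts with probability at least $\tau/(8B)$;*
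2. *for some integer $j\ge1$, lines 3(c) and 3(d) decrease $\|v^*-u\|^2$ by at least $j\sigma^2/16$ with probability at least $22^{-j}$.*

The second removes the dependence on $N$.

**Lemma 4.** *For any fixed $x$, a batch of size $n_s=\lceil Cd\,\epsilon^{-3k_*}\log\frac1{\epsilon\zeta}\rceil$ satisfies $\sup_{\|y-x\|\le\bar r}|\hat R(y)-R(y)|\le\delta$ with probability at least $1-\zeta/(2T)$.*

### Proof Sketch of Theorem 1

If $x$ is not an $\epsilon$-local minimum, some $v^*$ has $\psi(v^*)\le\bar R$. The squared distance from the center to $v^*$ starts below $K\sigma^2/16$. By Lemma 3, each decrease of $\sigma^2/16$ costs a factor of $22$ in probability, until acceptance has inverse polynomial probability. A walk therefore succeeds with probability at least $22^{-K}/\mathrm{poly}(1/\epsilon)$. Substituting (7) into $K$ gives the three cases. The full proof is in Appendix D.

## 5 Lower Bounds

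Algorithm 1 makes polynomially many oracle calls, so no exponential oracle lower bound exists. We use a standard computational hypothesis instead (Dinur 2016; Manurangsi and Raghavendra 2017).

**Gap-ETH.** *There are constants $c_0,\theta_0,D_0>0$ with the following property. Consider 3-CNF formulas on $n_0$ variables, each occurring in at most $D_0$ clauses. No bounded-error randomized algorithm running in time $\mathcal O(2^{c_0n_0})$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\theta_0$ fraction of the clauses.*

The bound on occurrences is without loss of generality (Papadimitriou and Yannakakis 1991).

**Theorem 2.** *Assume Gap-ETH. In each case below, there is $c>0$ such that no randomized algorithm running in time $\mathrm{poly}(d,N,1/\epsilon)\cdot e^{c\mathcal E}$ returns, on every instance and with probability at least $2/3$, an $\epsilon$-local minimum $x$ with $R(x)\le R(x_0)+\tau$:*

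1. *constrained DRO, with $\mathcal E=\min\{\kappa,\kappa^2\}G^2/\epsilon^2$ and $c$ depending only on the constants in Gap-ETH;*
2. *penalized DRO with $k>3/2$ and $\lambda<(k-1)B$, with $\mathcal E=\epsilon^{3/k-2}$.*

The reduction runs in polynomial time. By the PCP theorem, it also excludes polynomial-time algorithms in both cases under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

For constrained DRO, the proof gives a statement that does not involve our definition of local minimum. It is equally hard to distinguish the following two situations:

- $x_0$ is the unique global minimizer of $R$;
- there is a unit vector $v$ with $R(x_0+tv)\le R(x_0)-32\sqrt{M\epsilon}\,t^2$ for all $t\in[0,r]$.

For penalized DRO, the lower bound uses the radius $r$, and we do not claim it for pointwise conditions on the Hessian.

### Proof Sketch of Theorem 2

We encode a formula in a quadratic form on a cone with $2n$ facets. The form takes negative values on the cone if the formula is satisfiable, and is positive there if the formula is far from satisfiable. Every loss contains this form, scaled by $\Theta(\sqrt{M\epsilon})$, and some samples also test facets of the cone.

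At radius $\mathcal O(r)$, leaving the cone gains $\mathcal O(\epsilon)$ per unit distance. The adversary responds by moving mass to violated tests. For $\kappa\ge1$, a constrained adversary can charge $\Omega(G\sqrt{\kappa/n})$ per unit distance. A penalized adversary can charge $\Omega(\tau^{1/k}/\sqrt n)$ at a total cost of $\tau$. The cone is thus enforced up to $n\asymp\kappa G^2/\epsilon^2$ and $n\asymp\epsilon^{3/k-2}$, respectively. The full proof is in Appendix E.

## 6 Conclusion

We determined, under Gap-ETH, the order of the exponent in the time needed to find approximate local minima in Cressie-Read DRO. Constrained DRO is exponential for every order, while penalized DRO has thresholds at $k=3/2$ and $\lambda=(k-1)B$. The algorithm has large constants and serves to establish these rates, rather than as a training method. The boundary case $\lambda=(k-1)B$ with $k>3/2$ remains open, as does the exact dependence on $\kappa$ as $\kappa\to0$.

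## Appendix A: Proofs of Lemmas 1 and 2

**Constrained DRO.** Lemma 2 is immediate, because $\Phi_u(v^*,v^*v^{*\top})=\psi(v^*)$.

For Lemma 1, let $\Sigma=X-mm^\top$. Then $\Sigma\preceq W_u\preceq3\sigma^2I$ and $\operatorname{tr}\Sigma\le r^2$. Writing $v=m+\Sigma^{1/2}z$ with $z$ standard Gaussian, we have

$$Z_s:=\tilde\ell(v;s)-\mathbb E_v\tilde\ell(v;s)=b_s^\top z+z^\top A_sz-\operatorname{tr}A_s,$$

where $b_s=\Sigma^{1/2}(g_s+H_sm)$ and $A_s=\frac12\Sigma^{1/2}H_s\Sigma^{1/2}$. For small $\epsilon$ we have $Lr\le G$, and hence

$$\|b_s\|^2\le12G^2\sigma^2,\qquad\|A_s\|_F^2\le\tfrac34G^2\sigma^2,\qquad\|A_s\|\le\tfrac32L\sigma^2.$$

For a scalar standard Gaussian $z_1$ and $|ta|\le1/4$,

$$\log\mathbb Ee^{t(bz_1+a(z_1^2-1))}=\frac{t^2b^2}{2(1-2ta)}-ta-\frac12\log(1-2ta)\le t^2b^2+2t^2a^2.$$

Take $t=2\kappa/\delta$. Then $t\|A_s\|\le3L\delta/(64G^2)\le1/4$ for small $\epsilon$. Diagonalizing $A_s$ gives $\log\mathbb Ee^{tZ_s}\le15t^2G^2\sigma^2$.

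Every feasible $Q$ has $\mathrm{KL}(Q\|\hat P)\le\kappa$. The Donsker-Varadhan inequality therefore gives $t\,\mathbb E_QZ_S\le\kappa+\log\hat{\mathbb E}e^{tZ_S}$. Taking the supremum over $Q$ and applying Jensen's inequality in $v$, we get

$$\mathbb E\psi(v)-\Phi_u(m,X)\le\mathbb E_v\sup_Q\mathbb E_QZ_S\le\frac\kappa t+15tG^2\sigma^2=\frac\delta2+\frac{30\delta}{64}\le\delta.$$

**Penalized DRO.** Let $q'=\max\{k_*,3\}$. We have $|t_s|\le C$, and we claim that for all $\Delta\in\mathbb R$,

$$\big|h(t_s+\Delta)-h(t_s)-h'(t_s)\Delta-\tfrac12h''(t_s)\Delta^2\big|\le C\big(|\Delta|^q+|\Delta|^{q'}\big).\tag{10}$$

There are three cases.

- If $k_*\ge3$, then $|h'''|\le C(1+|\Delta|^{k_*-3})$ almost everywhere between $t_s$ and $t_s+\Delta$, which gives (10).
- If $k_*<3$, then $h''$ is bounded ($k_*=2$) or $(k_*-2)$-Hölder ($k_*>2$). The remainder is thus at most $C|\Delta|^{k_*}$. This gives (10) when $\Lambda\le B$.
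- If $k_*<3$ and $\Lambda>B$, a good $\eta$ is at most $B+\tau/6-\Lambda+r^4$. Since $\tilde\ell(u;s)\ge-\tau/6$, we have $t_s\ge t_0:=(\Lambda-B)/2$. For $|\Delta|\le t_0/2$, the third derivative is bounded on the segment. For larger $|\Delta|$, we have $|\Delta|^{k_*}\le C|\Delta|^3$.

Let $F(v)=\hat{\mathbb E}h(\tilde\ell(v;S)-\eta)+\eta+\Lambda/k$. By (5), $\psi\le F$ everywhere. Since $\eta$ is good, $F(v^*)\le\psi(v^*)+Cr^4$.

Put $a_s=|g_s^\top(v-u)|$ and $\beta=L(\|v\|^2+r^2)/2$. The increment $\tilde\ell(v;s)-\tilde\ell(u;s)$ differs from $g_s^\top(v-u)$ by at most $\beta$. Hence (10) gives

$$|F(v)-T_u(v)|\le C\,\hat{\mathbb E}\big[a_S^q+a_S^{q'}+a_S\beta+\beta^2+\beta^{q'}\big].\tag{11}$$

For Lemma 1, each $g_s^\top(v-u)$ is Gaussian with second moment at most $3G^2\sigma^2$, and $\mathbb E\|v\|^2\le r^2$. Equivalence of Gaussian moments gives $\mathbb Ea_s^i\le C_i\sigma^i$ and $\mathbb E\beta^i\le C_ir^{2i}$ for each fixed $i\ge1$. By the Cauchy-Schwarz inequality, the expectation of (11) is at most

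$$C(\sigma^q+\sigma r^2+r^4)\le C(2c_1r^3+r^4).\tag{12}$$

The constant $C$ does not depend on $c_1$. Choosing first $c_1$ and then $\epsilon$ small makes (12) at most $\delta/2$. This proves Lemma 1.

For Lemma 2, take $v=v^*$ and suppose that (8) fails for every $j$. Then

$$\hat{\mathbb E}a_S^3\le(G\sigma)^3\Big(1+\sum_{j\ge1}(j+1)^32^{-j}\Big)=52(G\sigma)^3.$$

Moreover, $a_s\le2Gr\le1$ and $\beta\le Lr^2$. Since $q\le3\le q'$, the right side of (11) again has a bound of the form (12). Therefore $T_u(v^*)\le F(v^*)+\delta/2\le\psi(v^*)+\delta$. ∎

## Appendix B: Proof of Lemma 3

Let $e=v^*-u$. The projection in line 3(d) does not increase the distance to $v^*$, so for the second alternative it suffices to bound $\|e-w\|^2$.

**Case 1: (8) holds for some $j$.** Consider the event that line 3(c) selects the gradient step, this value of $j$, a sample satisfying the inequality in (8), and the sign that makes $e^\top w$ positive. Its probability is at least $4^{-j}/4\ge22^{-j}$. On this event, $e^\top w\ge j^2\sigma^2$ and $\|w\|^2\le j^2\sigma^2$. Hence $\|e-w\|^2\le\|e\|^2-j^2\sigma^2$.

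**Case 2: $e^\top Ye>\sigma^2$.** For $\xi\sim\mathcal N(0,Y)$, we have $\Pr(e^\top\xi\ge\sigma)\ge0.158$ and $\Pr(\|\xi\|^2>16)\le1/16$. With probability at least $(0.158-1/16)/2>1/22$, the Gaussian step is selected and

$$\|e-w\|^2\le\|e\|^2-\sigma^2/8+\sigma^2/16=\|e\|^2-\sigma^2/16.$$

**Case 3: neither holds.** Lemma 2 gives $\Phi_u(v^*,v^*v^{*\top})\le\bar R+\delta$. Using $(v^*,v^*v^{*\top})\in\mathcal K$ in the duality gap of (9), we obtain

$$\big(\Phi_u(m,X)-\bar R\big)_++\frac{\delta}{\sigma^2}\|W_u(m,X)\|\le\delta+\frac\delta{\sigma^2}e^\top Ye+\delta\le3\delta.$$

Thus $W_u\preceq3\sigma^2I$ and $\Phi_u(m,X)\le\bar R+3\delta$. By Lemma 1, $\mathbb E\psi(v)\le\bar R+4\delta$.

A Gaussian vector satisfies $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$, so $\mathbb E\|v\|^3\le\sqrt3\,r^3$. Let $\Delta=\hat R(x)-\psi(v)-M\|v\|^3/6$. Then

$$\mathbb E\Delta\ge\frac{5-\sqrt3}{6}\tau-6\delta\ge\frac\tau2.$$

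By (6), $\Delta\le\hat R(x)-\hat R(x+v)\le B$. It follows that $\Pr(\Delta\ge\tau/4)\ge\tau/(4B)$. Markov's inequality gives $\Pr(\|v\|>\bar r)\le\tau/(8B)$, and the first alternative follows. ∎

## Appendix C: Proof of Lemma 4

In (4) and (5), for both $P_0$ and $\hat P$, we may restrict $\eta$ to a fixed bounded interval. There, $(\ell(y;s)-\eta)_+^{k_*}$ is bounded by $C$ and is $C$-Lipschitz in $(y,\eta)$.

Take a $c\delta^{k_*}$-net of the pairs $(y,\eta)$ with $\|y-x\|\le\bar r$. The logarithm of its size is $\mathcal O(d\log(1/\epsilon))$. Since $\delta^{-2k_*}=\mathcal O(\epsilon^{-3k_*})$, Hoeffding's inequality and a union bound give

$$\sup_{y,\eta}\big|(\hat{\mathbb E}-\mathbb E_{P_0})(\ell(y;S)-\eta)_+^{k_*}\big|\le c'\delta^{k_*}$$

with the stated probability, where $c'$ can be made arbitrarily small by the choice of constants. This proves the claim for (5). For (4), we also use $|a^{1/k_*}-b^{1/k_*}|\le|a-b|^{1/k_*}$ for $a,b\ge0$. ∎

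## Appendix D: Proof of Theorem 1

Consider a batch that satisfies the bound of Lemma 4. If a step is accepted, then (6) gives

$$R(x+v)\le R(x)-\tau/4+2\delta\le R(x)-\tau/5.\tag{13}$$

Now suppose that $x$ is not an $\epsilon$-local minimum. Then some $v^*$ with $\|v^*\|\le r$ has $R(x+v^*)<R(x)-\tau$. By Lemma 4 and (6), $\psi(v^*)\le\bar R$.

Consider a walk, with a good $\eta$ in the penalized case. We claim that if $\|v^*-u\|^2<i\sigma^2/16$, the walk accepts within $i$ rounds with probability at least $22^{-i}\tau/(8B)$.

We use induction on $i$. The case $i=0$ is vacuous. Under the first alternative of Lemma 3, the claim is immediate. Under the second, we must have $j<i$, since squared distances are non-negative. If the current round does not accept, then with probability at least $22^{-j}$ the next center satisfies the hypothesis for $i-j$. The induction hypothesis completes the claim.

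Initially, $\|v^*-u\|^2\le r^2<K\sigma^2/16$. Including the choice of $\eta$, each walk accepts with probability at least $cr^722^{-K}$. All $J$ walks therefore fail with probability at most $\zeta/(2T)$.

By a union bound over at most $T$ batches, with probability at least $1-\zeta$ every batch is accurate, and a step is accepted whenever $x$ is not an $\epsilon$-local minimum. By (13), fewer than $T$ steps are accepted. The output is thus an $\epsilon$-local minimum with $R(x)\le R(x_0)$.

The algorithm makes at most $Tn_s$ oracle calls and performs at most $TJK$ rounds, each in polynomial time. In the constrained case, $r^2/\sigma^2=1600^2\kappa G^2/\epsilon^2$. In the penalized case, $r^2/\sigma^2=\mathcal O(\epsilon^{1-3/q})$. The exponent $1-3/q$ equals $3/k-2$ for $q=k_*$ and $0$ for $q=3$. ∎

## Appendix E: Proof of Theorem 2

**A hard quadratic form.** We first map a formula to a symmetric $n\times n$ matrix $A$ with $n=\Theta(n_0)$ and $\|A\|\le1$. For a constant $\theta\in(0,1]$, the two kinds of formulas will give:

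- YES: $z^\top Az\le-\theta n$ for some $z\in\{\pm1\}^n$;
- NO: $z^\top Az\ge\theta n$ for all $z\in\{\pm1\}^n$.

Discard unused variables, so that the number of clauses is $m_0=\Theta(n_0)$. Represent literals by signs. The function $\mathrm{eq}(a,b,c)=(1+ab+bc+ca)/4$ indicates whether three signs are equal. Introduce one sign $y_C$ for each clause $C=(l_1\vee l_2\vee l_3)$, and $m_0$ further signs with average $\bar z$. Define

$$\Pi(z)=\sum_C\big[\mathrm{eq}(l_1,l_2,y_C)+\mathrm{eq}(-y_C,l_3,\bar z)\big].$$

If $\bar z=\pm1$ is read as "false", the minimum over the signs $y_C$ is the number of violated clauses. Since $\Pi$ is affine in $\bar z$, its minimum over the cube is $0$ in the YES case and at least $\theta_0m_0$ in the NO case.

Replace the constant term of $\Pi-\theta_0m_0/2$ by the same multiple of $\|z\|^2/n$. The resulting matrix has bounded norm: the terms without $\bar z$ have bounded absolute row sums, and the terms with $\bar z$ form a product of two linear forms of norms $\mathcal O(\sqrt n)$ and $m_0^{-1/2}$. Rescaling gives $A$.

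**The cone.** Let $d=n+1$ and write $x=(y,t)\in\mathbb R^n\times\mathbb R$. Let $V_1,\dots,V_{2n}$ be the linear forms $\pm y_i-t/\sqrt n$. Define

$$\mathcal C=\{x:V_j(x)\le0\text{ for all }j\},\qquad\nu(x)=\Big(\sum_jV_j(x)_+^2\Big)^{1/2},\qquad f(x)=y^\top(A-I)y+t^2.$$

We have $\operatorname{dist}(x,\mathcal C)\le\nu(x)$. For $t\ge0$, this follows by clipping the coordinates of $y$. For $t<0$, it follows from $\nu(x)\ge\|x\|$.

In the YES case, the ray through $(z/\sqrt n,1)$ lies in $\mathcal C$, and $f(x)\le-\frac\theta2\|x\|^2$ on it.

In the NO case, $f$ is concave in $y$, so its minimum over the box $|y_i|\le t/\sqrt n$ is attained at a vertex. Hence $f(x)\ge\theta t^2\ge\frac\theta2\|x\|^2$ on $\mathcal C$. The form $f-\frac\theta2\|\cdot\|^2$ has norm at most $3$. Comparing $x$ with its projection onto $\mathcal C$, which has norm at most $\|x\|$, gives

$$f(x)\ge\tfrac\theta2\|x\|^2-6\|x\|\nu(x)\quad\text{for all }x.\tag{14}$$

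**The data.** We use a probability $p$ with $1/p$ an integer, an integer $b\ge1$, a scale $\alpha\in(0,1]$ and a base loss $\ell_0$.

A sample $s$ consists of $b$ independent symbols. Each symbol is *null* with probability $1-p$, and equals each test $j\in\{1,\dots,2n\}$ with probability $p/(2n)$. After repeating the null symbol, $P_0$ is uniform on $N=(2n/p)^b$ samples. Let

$$U_s(x)=b^{-1/2}\sum_{j\text{ occurring in }s}V_j(x),$$

where repeated tests are counted once. We take $n\ge b^2$, so that $\|\nabla U_s\|\le\sqrt2$. The parameters are as follows.

- *Constrained DRO.* Let $b=\lceil\kappa\rceil$, $p=1/\lceil3b/\kappa\rceil$, $\alpha=1$ and $\ell_0\equiv B/2$. Then $p\le1/3$ and $p^2b\ge\min\{\kappa,\kappa^2\}/36$.
- *Penalized DRO.* Let $b=1$ and $\alpha=(\tau/(2B))^{1/k}$. Since $\Lambda<B$, we can fix $p\le1/3$ with $\Lambda':=\Lambda(1-p)^{1-k}<B$. Let $\ell_0$ equal $(B+\Lambda')/2$ on null samples and $(B-\Lambda')/2$ on tests.

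**The adversary.** Given $x$, let $Q_x$ draw $b$ independent symbols, giving test $j$ probability

$$\pi_j=\frac{p\alpha V_j(x)_+}{\sqrt{2n}\,\nu(x)}$$

and assigning the remaining mass to null. If $\nu(x)=0$, let all $\pi_j=0$. By the Cauchy-Schwarz inequality, the total test mass $\mu=\sum_j\pi_j$ is at most $p\alpha$. Since $b\pi_j\le1$, test $j$ occurs in the sample with probability at least $b\pi_j/2$. Only tests with $V_j(x)>0$ occur, and therefore

$$\mathbb E_{Q_x}U_S(x)\ge\frac{\sqrt b}{2}\sum_j\pi_jV_j(x)\ge\frac{p\alpha\sqrt b}{3\sqrt n}\,\nu(x).\tag{15}$$

In the constrained case, $\varrho=dQ_x/dP_0$ satisfies

$$\mathbb E_{Q_x}\varrho\le\Big(p+\frac1{1-p}\Big)^b\le e^{3pb}\le e^\kappa.$$

Since $k\le2$, Jensen's inequality gives $\mathbb E_{Q_x}\varrho^{k-1}\le e^{(k-1)\kappa}$. Thus $Q_x$ is feasible, and $\mathbb E_{Q_x}\ell_0=\mathcal R(\ell_0)$.

In the penalized case, convexity lets us restrict attention to distributions that are uniform on the null samples. For such a $Q$ with test mass $\mu$,

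$$\mathbb E_Q\ell_0-\lambda D(Q\|P_0)=\text{const}+\Lambda'\Big[1-\mu-\frac{(1-\mu)^k}{k}\Big]-\frac\Lambda k\,\mathbb E_{P_0}\big[\varrho^k\mathbf 1_{\rm test}\big].$$

The derivative of the bracket lies in $[-\mu,0]$, so the maximum $\mathcal R(\ell_0)$ is attained at $\mu=0$. For $Q_x$, Jensen's inequality gives $\mathbb E_{P_0}[\varrho^k\mathbf 1_{\rm test}]\le p\alpha^k$. Hence

$$\mathbb E_{Q_x}\ell_0-\lambda D(Q_x\|P_0)\ge\mathcal R(\ell_0)-\tfrac12\Lambda'\alpha^2-\Lambda\alpha^k\ge\mathcal R(\ell_0)-\tau.\tag{16}$$

**The losses.** Let $\chi:\mathbb R^d\to[0,1]$ be a fixed $C^3$ piecewise polynomial function of $\|x\|^2$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Its first three derivatives have universally bounded operator norms. For constants $C_1\ge1$ and $a>0$ chosen below, put

$$\chi_1(x)=\chi\big(x/(C_1r)\big),\qquad\chi_2(x)=\chi(Gx/B),\qquad\Gamma=64Mr/\theta,$$

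and define

$$f_r=\chi_1f+(1-\chi_1)\|\cdot\|^2,\qquad\ell(\cdot;s)=\ell_0(s)+\chi_2\,(\Gamma f_r+aGU_s)+(1-\chi_2)\,aB.$$

Take $x_0=0$, so that $R(x_0)=\mathcal R(\ell_0)$.

We check the assumptions. The terms containing $a$ sum to $aB\phi_s(Gx/B)$, where $\phi_s=\chi U_s+1-\chi$ and its first three derivatives are universally bounded. By (3), their derivatives of orders $0,1,2,3$ are at most a universal multiple of $aB,aG,aL,aM$, respectively. Choose $a$ so that these bounds are at most $B/4,G/4,L/4,M/4$. In the penalized case, also make the first bound at most $(B-\Lambda')/4$. In the constrained case, $a$ is universal.

For small $\epsilon$, we have $2C_1r<B/G$. The term $\Gamma\chi_2f_r$ and its first two derivatives are $\mathcal O(\Gamma)$, which tends to zero with $\epsilon$. Its third derivative is $\mathcal O(\Gamma)$ for $\|x\|>2C_1r$. Elsewhere it is at most a universal multiple of $\Gamma/(C_1r)=64M/(\theta C_1)$. Choose $C_1$, depending only on $\theta$, to make this at most $M/2$. All assumptions then hold for small $\epsilon$.

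**The gap.** Given $n$, choose $\epsilon$ so that

$$\frac{aGp\alpha\sqrt b}{3\sqrt n}\ge12C_1\Gamma r=\frac{768C_1\epsilon}{\theta},\tag{17}$$

with the two sides within a factor of two. This means $n=\Theta(a^2p^2b\,\alpha^2G^2/\epsilon^2)$, with constants depending only on $\theta$. In both cases of the theorem, such an $\epsilon$ exists and tends to zero as $n$ grows. Moreover, $n=\Omega(\mathcal E)$, and both $N$ and $1/\epsilon$ are polynomial in $n$.

In the NO case, (14) gives $f_r(x)\ge\frac\theta2\|x\|^2-12C_1r\,\nu(x)$ for all $x$. We bound $R(x)$ from below by choosing $Q=Q_x$ and applying (15)–(17). Since $\Gamma\theta/2=32\tau/r^2$, we obtain

$$R(x)\ge R(0)-\tau+\min\big\{32\tau\|x\|^2/r^2,\ aB\big\}.\tag{18}$$

In the constrained case, the term $-\tau$ is absent.

In the YES case, every $U_s$ is non-positive on the ray found above. By monotonicity, each point $x$ of that ray with $\|x\|\le r$ satisfies

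$$R(x)\le R(0)-32\tau\|x\|^2/r^2.\tag{19}$$

**The reduction.** Let $x$ be an $\epsilon$-local minimum with $R(x)\le R(0)+\tau$, and take $\epsilon$ small enough that $aB>2\tau$.

In the NO case, (18) forces $\|x\|\le r/4$ and $R(x)\ge R(0)-\tau$.

In the YES case, (19) gives a point of norm $r/2$ with value at most $R(0)-8\tau$. If $\|x\|\le r/2$, this point lies within distance $r$ of $x$. Hence either $\|x\|>r/2$ or $R(x)\le R(0)-7\tau$.

The losses and their derivatives are computable in polynomial time. So is $R$ to accuracy $\tau$, by the one-dimensional convex problems (4) and (5). The two cases can therefore be distinguished from $x$ in polynomial time.

An algorithm with running time $\mathrm{poly}(d,N,1/\epsilon)\,e^{c\mathcal E}$ would thus decide the formula in time $\mathrm{poly}(n_0)\,e^{\mathcal O(cn_0)}$. For sufficiently small $c$, this contradicts Gap-ETH. In the constrained case, the implied constant depends only on $\theta_0$ and $D_0$, which gives the stated dependence of $c$. ∎
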